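\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\Xall}{\mathcal X_{\mathrm{all}}}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

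\title{Pure States Remain as Hard to Learn as Mixed States\\ under Restricted Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meyer, Adhikary, Guo and Rebentrost proved a lower bound on the sequential fat-shattering dimension of pure quantum states when all measurements are allowed. We compare pure and mixed states for an \emph{arbitrary} set of measurements, without ancillas, and with constants that depend neither on this set nor on the number of qubits. In the online setting we show that, for every $a>1$, a bound $A\delta^{-a}$ on the dimension of pure states at scale $\delta$ also holds for mixed states, up to a constant factor and an additive $O(\delta^{-2}\ln(2/\delta))$. In the offline setting we find the optimal constant. If mixed states shatter $T$ measurements at scale $\delta$, and $T\gg\delta^{-2}\ln^2(2/\delta)$, then pure states shatter $(1-o(1))T/(1+\lambda)$ of the same measurements at scale $\lambda\delta$. The factor $1/(1+\lambda)$ is best possible for every $0<\lambda<1$. An additive term of order $\delta^{-2}$ is unavoidable: at the scales of the earlier theorem we determine the pure-state dimension up to a factor $1+o(1)$, and it is exponentially smaller than the mixed-state dimension.
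\end{abstract}

\section{Introduction}

Predicting the outcomes of measurements on an unknown quantum state is far cheaper than reconstructing the state. For $n$ qubits, $O(n)$ examples suffice at fixed accuracy when the measurements are drawn from a distribution \citep{Aar07}. When an adversary chooses them one by one, a learner can keep the number of errors larger than $\delta$ down to $O(n/\delta^2)$ \citep{ACHKN}. The first problem is governed by the fat-shattering dimension of the class of states, and the second by its sequential version \citep{RST}.

Pure states have quadratically fewer parameters than mixed states, so a promise of purity might be expected to help. Meyer, Adhikary, Guo and Rebentrost \citep{MAGR} argued that it helps very little online. Their main theorem states that, for $\eta<2$ and $\delta=2^{-n/\eta}$, pure states have sequential fat-shattering dimension $\Omega(n/\delta^\eta)$, to be compared with the bound $O(n/\delta^2)$ for all states.

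In that theorem every measurement is available, and the proof designs measurements and pure states to fit each other. An experiment offers only a restricted set $\cX$ of measurements, and the difficulty of learning depends on $\cX$. The usual way of making a state pure is to add an ancilla. This is of no use once $\cX$ is fixed, because it changes the space on which the measurements act. We therefore ask:

\begin{center}
\textit{If a given set of measurements makes mixed states hard to learn,\\ does the same set make pure states hard to learn?}
\end{center}

The answer is \textbf{yes} as soon as the mixed-state dimension exceeds $\delta^{-2}$ by logarithmic factors. Offline this holds with no further assumption, and we determine the optimal constant. Online we prove an inequality, valid for every $\cX$, that gives this answer whenever the mixed-state dimension grows polynomially faster than $1/\delta$. Below the level $\delta^{-2}$ the answer is no.

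\subsection{Main Contributions}

Write $\cP$ for the pure states and $\cC$ for all states.

\textbf{An online comparison for every set of measurements:} For every $a>1$ there are $c,C>0$ such that, for all $\cX$ and $\delta$,
\[
\sfat_\delta(\cC,\cX)\le C\sup_{K\ge1}K^a\,\sfat_{cK\delta}(\cP,\cX)+C\delta^{-2}\ln(2/\delta).
\]
Power-law upper bounds thus pass from pure to mixed states, and tight power-law bounds for mixed states give lower bounds for pure states (Theorem~\ref{thm:online} and Corollary~\ref{cor:online}).

\textbf{A non-adaptive comparison with the optimal constant:} For all $0<\lambda<1$ and $\xi>0$ there is $C$ such that, for all $\cX$ and $\delta$,
\[
\sfat_{\lambda\delta}(\cP,\cX)\ge\fat_{\lambda\delta}(\cP,\cX)\ge\Big(\frac1{1+\lambda}-\xi\Big)\fat_\delta(\cC,\cX)-C\delta^{-2}\ln^2(2/\delta).
\]
The constant $1/(1+\lambda)$ in the second inequality cannot be increased (Theorems~\ref{thm:offline} and~\ref{thm:sharp}).

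\textbf{The limits of the equivalence:} At the scales of \citep{MAGR}, we sharpen their bound $\Omega(n/\delta^\eta)$ to the equality $(2/\eta-1+o(1))\,n/\delta^\eta$. Mixed states are exponentially harder there, so the additive terms above cannot be made $o(\delta^{-2})$ in general (Proposition~\ref{prop:fine}).

\subsection{Related Works}

\textbf{Pure and mixed states:} The order $n/\delta^2$ for mixed states and unrestricted measurements comes from \citep{Aar07,ACHKN}. The paper \citep{MAGR} also treats a few specific sample spaces, each by an explicit tree. Bansal and Liu \citep{BL} determine the minimax regret for measurements of bounded rank, Frobenius norm or sparsity. Hopkins, Raghavendra and Shetty \citep{HRS} turn mixed-state random access codes into pure-state codes by purification and sketching. Their transformation changes both the Hilbert space and the measurements. We know of no earlier comparison for an arbitrary fixed $\cX$, apart from those that hold for all convex hulls.

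\textbf{Existing bounds for convex hulls:} The class $\cC$ is the convex hull of $\cP$. The two classes therefore have the same sequential Rademacher complexity, the quantity that controls regret under the $L_1$ loss \citep{RST}. Shattering dimensions behave differently. Mendelson and Vershynin \citep[Section 4]{MV} showed that taking a convex hull multiplies the fat-shattering dimension by at most $O(\delta^{-2})$, after a constant change of scale, and that the exponent $2$ is sharp for general classes. For quantum states, apart from the additive terms, we replace this factor by a constant offline and by $O(\delta^{-a})$ online, for any $a>1$.

\textbf{Tools:} Lemma~\ref{lem:cover} is a variant of the construction of experts from the standard optimal algorithm \citep{Lit,BPS,RST}. Lemma~\ref{lem:flat} is the familiar second-moment computation behind quantum typicality; see for instance \citep{Rei}. Lemma~\ref{lem:sauer} is a version of the convexified Sauer--Shelah theorem of Szarek and Talagrand \citep{ST}. They retain a fraction $1-O(\lambda)$ of the coordinates for a cube of half-side $\lambda$, whereas we need the exact fraction $1/(1+\lambda)$. Our proof starts with the classical shifting operation \citep{Alon,Frankl}. The limiting value $1/2$ also appears in Elton's theorem \citep{Elton}.

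\section{Preliminaries}

\subsection{Quantum States and Measurements}

We work on $\mathbb C^N$ for any finite $N\ge2$. A \emph{substate} is a positive semidefinite matrix of trace at most $1$. The set $\cC$ consists of the substates of trace $1$, and $\cP\subset\cC$ of those of rank $1$. A \emph{measurement} is a matrix $E$ with $0\preceq E\preceq I$. Throughout, $\cX$ is a nonempty set of measurements, and $\Xall$ is the set of all of them. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $M_+$ is the positive part of a Hermitian matrix $M$.

\subsection{Sequential fat-shattering dimension}

A \emph{tree} of depth $T$ has nodes $u\in\{\pm1\}^s$ for $0\le s\le T$. Each node with $s<T$ carries a measurement $E_u\in\cX$ and a threshold $v_u\in\mathbb R$. Along a path $\epsilon$ we write $E_t,v_t$ for the labels of $(\epsilon_1,\dots,\epsilon_{t-1})$. The tree is \emph{oblivious} if its labels depend only on the depth. A substate $\rho$ \emph{realizes} the node $(\epsilon_1,\dots,\epsilon_s)$ at scale $\delta$ if
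\[
\epsilon_t\big(\Tr(E_t\rho)-v_t\big)\ge\delta/2\qquad\text{for all }t\le s .
\]

\begin{definition}[Fat-shattering dimensions]
A nonempty class $\cH\subset\cC$ \emph{$\delta$-shatters} a tree if each leaf is realized at scale $\delta$ by a member of $\cH$. The largest depth of such a tree is $\sfat_\delta(\cH,\cX)$. The largest depth of such an oblivious tree is $\fat_\delta(\cH,\cX)$.
\end{definition}

Both dimensions are nonincreasing in $\delta$ and vanish for $\delta>1$. We use \citep[Theorem 8]{ACHKN}, with $N$ padded to a power of two: for an absolute constant $C_0$,
\begin{equation}\label{eq:achkn}
\sfat_\delta(\cC,\Xall)\le C_0\,\delta^{-2}\ln N .
\end{equation}

A \emph{predictor} on a tree is a real function $f$ on its internal nodes, with values $f_t$ along a path. A set of predictors is a \emph{$\beta$-cover} of a family of matrices if, for every $M$ in the family and every path, one of the predictors satisfies $|\Tr(E_tM)-f_t|\le\beta$ for all $t$.

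\section{Removing Mixedness without Ancillas}

\textbf{Intuition of proofs:} A state with small eigenvalues can be imitated by a superposition of its eigenvectors, so only the large eigenvalues are an obstacle. Their eigenvectors span a subspace of low dimension. If this subspace is known in advance, its contribution is cheap to predict, by \eqref{eq:achkn}. The difficulty is that the subspace depends on the leaf.

Online, we cut each path at the first node where every consistent state must put half of its trace on large eigenvalues. Before that node, all but half of the trace can be imitated by a pure state. After it, the minimax theorem supplies one subspace that captures about half of the trace of every consistent state. Two shorter problems remain, each with about half of the trace, and hence about twice the margin after normalization. Offline, we instead average the states over small perturbations of the leaf. One subspace then works for at least half of the leaves at once.

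\subsection{Covering a tree}

The following form of the covering bound loses no factor $\ln(1/\beta)$.

\begin{lemma}\label{lem:cover}
Let $\cH\subset\cC$ be nonempty and $\beta,\zeta\in(0,1]$. On any tree of depth $T$, the class $\cH$ has a $\beta$-cover $\mathcal F$ with
\[
\ln|\mathcal F|\le\zeta T+\sfat_\beta(\cH,\cX)\ln(16/\zeta).
\]
If the tree is oblivious, the predictors can be taken to depend only on the depth.
\end{lemma}

The proof is in Appendix~\ref{pf:cover}.

\subsection{Small eigenvalues and known subspaces}

\begin{lemma}\label{lem:flat}
For every substate $\sigma$ and all measurements $E_1,\dots,E_T$ there is a unit vector $\varphi$ such that
\[
\big|\Tr(E_t\sigma)-\Tr(\sigma)\bra\varphi E_t\ket\varphi\big|\le\sqrt T\,\|\sigma\|_F\qquad\text{for all }t\le T.
\]
\end{lemma}

\begin{lemma}\label{lem:rank}
Let $Q$ be an orthogonal projector with $\operatorname{rank}(I-Q)\le k$, and let $\beta,\zeta\in(0,1]$. On any tree of depth $T$, the family $\{\rho-Q\rho Q:\rho\text{ a substate}\}$ has a $\beta$-cover $\mathcal F$ with
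\[
\ln|\mathcal F|\le\zeta T+4C_0\,\beta^{-2}\ln(2kT+2)\ln(16/\zeta).
\]
If the tree is oblivious, the predictors can be taken to depend only on the depth.
\end{lemma}

Both lemmas are proved in Appendix~\ref{pf:flat}.

\subsection{Splitting the trace}

Let $e^{L(T,\gamma)}$ be the largest number of leaves that substates can realize at scale $\gamma$ in a tree of depth $T$ with measurements in $\cX$. Then $L\ge0$ and $L(0,\gamma)=0$. Also $L(T,\gamma)=0$ for $\gamma>1$, because $\Tr(E\rho)\in[0,1]$. The next recursion is the core of the online argument.

\begin{lemma}\label{lem:split}
Let $0<\theta\le1/8$, $\gamma,\zeta\in(0,1]$ and $T\ge1$. Put $\kappa=2(1-\theta)^2$ and $\beta=\theta\gamma/6$. For an absolute constant $C_1$,
\begin{align*}
L(T,\gamma)\le{}&\max_{s+s'\le T}\big[L(s,\kappa\gamma)+L(s',\kappa\gamma)\big]+\zeta T\\
&+C_1\ln(16/\zeta)\big[\sfat_\beta(\cP,\cX)+\beta^{-2}\ln(2T/\beta)\big].
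\end{align*}
\end{lemma}

The proof is in Appendix~\ref{pf:split}.

\section{Pure States Inherit the Hardness of Mixed States}

No constant in this section depends on $N$, $\cX$ or $\delta$.

\subsection{The online setting}

\begin{theorem}\label{thm:online}
For every $a>1$ there are $c\in(0,1)$ and $C>0$ such that, for every set $\cX$ of measurements and every $\delta\in(0,1]$,
\[
\sfat_\delta(\cC,\cX)\le C\sup_{K\ge1}K^a\,\sfat_{cK\delta}(\cP,\cX)+C\,\frac{\ln(2/\delta)}{\delta^2}.
\]
\end{theorem}

The theorem can be read in either direction.

\begin{corollary}\label{cor:online}
Let $\cX$ be any set of measurements and $\delta\in(0,1]$.
\begin{enumerate}
\item If $a>1$ and $\sfat_\alpha(\cP,\cX)\le A\alpha^{-a}$ for all $\alpha>0$, then
\[
\sfat_\delta(\cC,\cX)=O_a\big(A\delta^{-a}+\delta^{-2}\ln(2/\delta)\big).
\]
\item For all $b>1$ and $B\ge1$ there are $c',C'>0$, depending only on $b$ and $B$, with the following property. If $\sfat_{K\delta}(\cC,\cX)\le BK^{-b}\sfat_\delta(\cC,\cX)$ for all $K\ge1$, and $\sfat_\delta(\cC,\cX)\ge C'\delta^{-2}\ln(2/\delta)$, then
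\[
\sfat_{c'\delta}(\cP,\cX)\ge c'\,\sfat_\delta(\cC,\cX).
\]
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{pf:online}.

\subsection{The offline setting}

For oblivious trees we can compare the two classes at a single scale, with an arbitrarily small loss in the margin.

\begin{theorem}\label{thm:offline}
For all $0<\lambda<1$ and $\xi>0$ there is $C>0$ such that, for every set $\cX$ of measurements and every $\delta\in(0,1]$,
\[
\fat_{\lambda\delta}(\cP,\cX)\ge\Big(\frac1{1+\lambda}-\xi\Big)\fat_\delta(\cC,\cX)-C\,\frac{\ln^2(2/\delta)}{\delta^2}.
\]
\end{theorem}

The constant comes from a combinatorial lemma.

\begin{lemma}\label{lem:sauer}
Let $0<\theta<\mu<1$, and let $\cA\subset\{\pm1\}^T$ satisfy $|\cA|\ge2^Te^{-\theta^3T}$. There is $S\subset[T]$ with $|S|\ge\big(\frac1{1+\mu}-3\theta\big)T$ such that the projection of $\conv\cA$ onto $\mathbb R^S$ contains $[-(\mu-\theta),\mu-\theta]^S$.
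\end{lemma}

The lemma is proved in Appendix~\ref{pf:sauer} and the theorem in Appendix~\ref{pf:offline}.

\begin{remark}
It is asked in \citep{MAGR} whether $\fat_\delta(\cP,\Xall)=\Omega(n/\delta^2)$ on $n$ qubits. Aaronson \citep{Aar07} proved this bound for mixed states when $2^{-cn}\le\delta\le c$, for a small constant $c>0$. Theorem~\ref{thm:offline} transfers it to pure states when $2^{-c'\sqrt n}\le\delta\le c'$. For this particular sample space it is simpler to purify a shattering family on $\lfloor n/2\rfloor$ qubits, which also reaches exponentially small $\delta$. The content of the theorem is that no spare qubits are needed.
\end{remark}

\section{Optimality of the Bounds}

\subsection{The multiplicative constant}

The constant in Theorem~\ref{thm:offline} cannot be increased, even if the additive term is replaced by an arbitrary function of $\delta$.

\begin{theorem}\label{thm:sharp}
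For all $0<\lambda\le1$ and $\xi>0$ there is $\delta\in(0,1]$ with the following property. For arbitrarily large $T$ there are a dimension $N$ and a set $\cX$ of $T$ measurements on $\mathbb C^N$ with
\[
\fat_\delta(\cC,\cX)=T\qquad\text{and}\qquad\fat_{\lambda\delta}(\cP,\cX)\le\Big(\frac1{1+\lambda}+\xi\Big)T.
\]
\end{theorem}

The construction is in Appendix~\ref{pf:sharp}.

\subsection{The additive term}

We return to the setting of \citep[Theorem 4.1]{MAGR}. The lower bound for pure states below is their binary search on the first row of the density matrix, applied to both real and imaginary parts.

\begin{proposition}\label{prop:fine}
Fix $0<\eta<2$, and let $N=2^n$ and $\delta=2^{-n/\eta}$. As $n\to\infty$,
\[
\sfat_\delta(\cP,\Xall)=\Big(\frac2\eta-1+o(1)\Big)\frac n{\delta^\eta},
\qquad\text{whereas}\qquad
\fat_\delta(\cC,\Xall)\ge\min\Big\{\frac{N^2}4,\Big\lfloor\frac1{\delta^2}\Big\rfloor\Big\}.
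\]
\end{proposition}

The proof is in Appendix~\ref{pf:fine}. Since $\delta^{-\eta}=N$, the ratio of the two dimensions is exponential in $n$ for each fixed $\eta$.

Now take $\delta=1/N$. Both mixed-state dimensions are at least $\delta^{-2}/4$. By \eqref{eq:achkn} and the case $\eta=1/2$ of the proposition, $\sfat_\alpha(\cP,\Xall)=O(n\min\{N,\alpha^{-2}\})$ for all $\alpha\ge N^{-2}$. The left side of Theorem~\ref{thm:offline} is thus $O(nN)$. For $a<2$, the supremum in Theorem~\ref{thm:online} is $O(nN^{1+a/2})$. Both quantities are $o(\delta^{-2})$, so in neither case can the additive term be $o(\delta^{-2})$.

\section{Conclusion and Limitations}

\textbf{The value of purity:} Offline, whatever the measurements, purity can lower the fat-shattering dimension by more than a constant factor (after a small change of scale) only when that dimension is at most $\delta^{-2}$, up to logarithms. Above this level the largest possible saving is the factor $1+\lambda$.

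\textbf{Slow growth:} The online result is less complete. We do not know whether Theorem~\ref{thm:online} holds for $0\le a\le1$. The case $a=0$ would remove the growth hypothesis from Corollary~\ref{cor:online}(2). Without that hypothesis we obtain a single-scale comparison only up to a factor $O_a(\delta^{-a})$, for any $a>1$.

\textbf{Logarithms and efficiency:} We have not shown that the logarithms in the additive terms are needed. The proofs give no efficient procedure for finding the pure states.

\begin{thebibliography}{99}
\bibitem{Aar07} S. Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A} 463, 2007.
\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018. arXiv:1802.09025.
\bibitem{Alon} N. Alon. On the density of sets of vectors. \emph{Discrete Math.} 46, 1983.
\bibitem{BL} A. Bansal and J. Liu. Online learning of quantum states under structure. arXiv:2608.05740, 2026.
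\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{Elton} J. Elton. Sign-embeddings of $\ell_1^n$. \emph{Trans. Amer. Math. Soc.} 279, 1983.
\bibitem{Frankl} P. Frankl. On the trace of finite sets. \emph{J. Combin. Theory Ser. A} 34, 1983.
\bibitem{HRS} S. B. Hopkins, P. Raghavendra and A. Shetty. Matrix discrepancy from quantum communication. \emph{STOC}, 2022. arXiv:2110.10099.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{MV} S. Mendelson and R. Vershynin. Remarks on the geometry of coordinate projections in $\mathbb R^n$. arXiv:math/0306314, 2003.
\bibitem{MAGR} M. Meyer, S. Adhikary, N. Guo and P. Rebentrost. Online learning of pure states is as hard as mixed states. \emph{NeurIPS}, 2025. arXiv:2502.00823.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. \emph{J. Mach. Learn. Res.} 16, 2015.
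\bibitem{Rei} P. Reimann. Typicality for generalized microcanonical ensembles. \emph{Phys. Rev. Lett.} 99, 2007.
\bibitem{ST} S. J. Szarek and M. Talagrand. On the convexified Sauer--Shelah theorem. \emph{J. Combin. Theory Ser. B} 69, 1997.
\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{pf:cover}

For nonempty $V\subset\cH$ write $d(V)=\sfat_\beta(V,\cX)$, which is finite by \eqref{eq:achkn}. A measurement $E\in\cX$ splits $V$ into bins
\[
V_k=\{\rho\in V:k\beta\le\Tr(E\rho)<(k+1)\beta\},\qquad k\in\mathbb Z.
\]
Call $d(V)-d(V_k)$ the \emph{drop} of a nonempty bin.

For $0\le i\le d(V)$, there cannot be $2^{i+1}$ pairwise non-adjacent bins of drop at most $i$. Such bins are separated by gaps of length at least $\beta$, so a binary search among them, using only $E$, is a tree of depth $i+1$ with margin $\beta/2$. At each of its leaves attach a tree of depth $d(V)-i$ shattered by the corresponding bin. The result is shattered by $V$ and has depth $d(V)+1$, which is impossible.

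It follows that fewer than $2^{i+2}$ bins have drop $i$. Moreover, at most two bins have drop $0$, and they are adjacent. All values in those bins lie within $\beta$ of one number $m(V,E)$, which we set to $0$ if there is no such bin.

Consider words of length $T$ over the following alphabet: a blank of weight $0$, and symbols $(i,l)$ of weight $i$, where $i\ge1$ and $1\le l\le2^{i+2}$. A word defines a predictor. Start at the root with $V=\cH$, and at the $t$-th node of a path read the $t$-th symbol. If it is $(i,l)$, and $E_t$ produces an $l$-th bin $V_k$ of drop $i$, predict $k\beta$ and replace $V$ by $V_k$. Otherwise predict $m(V,E_t)$ and keep $V$. The prediction depends only on the word and on $E_1,\dots,E_t$, which gives the claim about oblivious trees.

Given $\rho\in\cH$ and a path, write a blank whenever the bin containing $\rho$ has drop $0$, and name that bin otherwise. Then $\rho$ stays in $V$, every error is at most $\beta$, and the total weight is at most $d(\cH)$. With $z=\zeta/16$, the number of words of weight at most $d(\cH)$ is bounded by
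\[
z^{-d(\cH)}\Big(1+\sum_{i\ge1}2^{i+2}z^i\Big)^T\le z^{-d(\cH)}(1+16z)^T\le(16/\zeta)^{d(\cH)}e^{\zeta T}.
\]
This proves the lemma. \qed

\section{Proof of Lemmas~\ref{lem:flat} and~\ref{lem:rank}}\label{pf:flat}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We may assume $\sigma\ne0$. Write $\sigma=\sum_ip_i\ket i\bra i$ in an eigenbasis, and let $\psi=\sum_i\sqrt{p_i}\,z_i\ket i$ with independent uniform phases $z_i$. Then $\|\psi\|^2=\Tr\sigma$. Each row of a measurement $E$ has norm at most $1$, so
\[
\E\big|\bra\psi E\ket\psi-\Tr(E\sigma)\big|^2=\sum_{i\ne j}p_ip_j|E_{ij}|^2\le\sum_{i,j}\frac{p_i^2+p_j^2}2|E_{ij}|^2\le\|\sigma\|_F^2 .
\]
For some choice of phases, the $T$ squared errors therefore sum to at most $T\|\sigma\|_F^2$. Take $\varphi=\psi/\|\psi\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We may assume that $k$ is an integer and $T\ge1$. Put $B_u=E_u-QE_uQ$, so that $\Tr(E_u(\rho-Q\rho Q))=\Tr(B_u\rho)$. As a difference of two measurements, $B_u$ has norm at most $1$. Since $B_u=(I-Q)E_u+QE_u(I-Q)$, it has rank at most $2k$.

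Let $W_u$ be the sum of the ranges of these matrices along the path from the root to $u$, including $u$. Then $\dim W_u\le2kT$. Going down the tree, choose isometries $J_u:W_u\to\mathbb C^{2kT}\subset\mathbb C^{2kT+2}$, each extending the one at the parent, and set $J_u=0$ on $W_u^\perp$. In an oblivious tree choose them to depend only on the depth. Relabel $u$ by the measurement $E'_u=(I+J_uB_uJ_u^\dagger)/2$ on $\mathbb C^{2kT+2}$.

Fix a substate $\rho$ and a path with last internal node $u$. Complete $J_u\rho J_u^\dagger$ to a state $\rho'$ by placing the missing trace on the last basis vector. Then $\Tr(B_t\rho)=2\Tr(E'_t\rho')-1$ along the path. Apply Lemma~\ref{lem:cover} and \eqref{eq:achkn} to all states on $\mathbb C^{2kT+2}$ at scale $\beta/2$, and replace each predictor $f$ by $2f-1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:split}}\label{pf:split}

Fix a tree of depth $T$ and put $\tau=\beta^2/T$. For a node $u$, let $\cK_u$ be the compact convex set of substates that realize $u$ at scale $\gamma$. Call $u$ \emph{light} if some $\rho\in\cK_u$ satisfies $\Tr(\rho-\tau I)_+\le1/2$. The root is light, as $\rho=0$ shows.

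\textbf{Light nodes of a given depth $s$.} Take a $\beta$-cover of $\cP$ on the first $s$ levels from Lemma~\ref{lem:cover}. Let $\mathcal F$ consist of all products $wf$, where $f$ is in this cover and $w\in[0,1]$ is a multiple of $\beta$. A substate $\sigma$ with $\|\sigma\|\le\tau$ has $\sqrt T\|\sigma\|_F\le\beta$. By Lemma~\ref{lem:flat}, $\mathcal F$ is a $3\beta$-cover of all such substates.

Let $u=(\epsilon_1,\dots,\epsilon_s)$ be light, with witness $\rho$. Write $\rho=\sigma+H$ with $H=(\rho-\tau I)_+$. Then $\sigma$ is a substate with $\|\sigma\|\le\tau$, and $2H$ is a substate. If $f\in\mathcal F$ approximates $\sigma$ along the path to $u$, then
\[
\epsilon_t\big(\Tr(E_t\,2H)-2(v_t-f_t)\big)\ge\gamma-6\beta=(1-\theta)\gamma\ge\kappa\gamma/2\qquad(t\le s).
\]
So $2H$ realizes $u$ at scale $\kappa\gamma$ in the tree with thresholds $2(v-f)$. There is one such tree for each $f\in\mathcal F$. The number of light nodes of depth $s$ is therefore at most
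\begin{equation}\label{eq:light}
\frac2\beta\exp\big(L(s,\kappa\gamma)+\zeta s+\sfat_\beta(\cP,\cX)\ln(16/\zeta)\big).
\end{equation}

\textbf{Leaves below a node that is not light.} Let $u$ be such a node, with $\cK_u\neq\emptyset$ and $s'$ levels below it. We have
\[
\Tr(\rho-\tau I)_+=\max_{0\preceq G\preceq I}\big[\Tr(G\rho)-\tau\Tr G\big].
\]
The bracket is affine in each of $\rho$ and $G$, and both range over compact convex sets. By the minimax theorem there is a single $G$ with $0\preceq G\preceq I$ and
\[
\Tr(G\rho)\ge\tfrac12+\tau\Tr G\qquad\text{for all }\rho\in\cK_u .
\]
In particular $\Tr G\le1/(2\tau)$. Let $Q$ project onto the eigenvectors of $G$ with eigenvalue less than $\theta$. Then $\operatorname{rank}(I-Q)\le k:=1/(2\theta\tau)$. Moreover $(1-\theta)Q\preceq I-G$, so $\rho'=2(1-\theta)Q\rho Q$ is a substate for every $\rho\in\cK_u$.

Apply Lemma~\ref{lem:rank} to $Q$ on the subtree below $u$. Suppose that $\rho$ realizes a leaf $\epsilon$ below $u$, so that $\rho\in\cK_u$. If $f$ approximates $\rho-Q\rho Q$ along this path, then at each step in the subtree
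\[
\epsilon_t\big(\Tr(E_t\rho')-2(1-\theta)(v_t-f_t)\big)\ge2(1-\theta)(\gamma/2-\beta)\ge\kappa\gamma/2 .
\]
The number of realized leaves below $u$ is therefore at most
\begin{equation}\label{eq:heavy}
\exp\big(L(s',\kappa\gamma)+\zeta s'+4C_0\beta^{-2}\ln(2kT+2)\ln(16/\zeta)\big).
\end{equation}

\textbf{Counting.} A realized leaf is either light, or its path contains a first node that is not light. In the second case that node is one of the two children of a light node of some depth $s<T$, and it has $s'=T-s-1$ levels below it. So the number of realized leaves is at most $2T+1$ times the largest product of \eqref{eq:light} and \eqref{eq:heavy} with $s+s'\le T$. Since $2kT\le T^2/\beta^3$, taking logarithms proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:online} and Corollary~\ref{cor:online}}\label{pf:online}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Choose $\theta\in(0,1/8]$ so small that $\kappa=2(1-\theta)^2$ satisfies $\kappa^a>2$. This is possible because $a>1$. Note that also $\kappa^2>2$. Put
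\[
c=\theta/6,\qquad T=\sfat_\delta(\cC,\cX),\qquad M=\sup_{K\ge1}K^a\sfat_{cK\delta}(\cP,\cX).
\]
We may assume $T\ge1$. We have $L(T,\delta)=T\ln2$.

Apply Lemma~\ref{lem:split} repeatedly, using $\gamma=\kappa^j\delta$ and $\zeta=2^{-j-2}$ at stage $j=0,1,\dots$. Stage $j$ treats at most $2^j$ terms, whose depths sum to at most $T$. Terms of depth $0$ vanish, and all terms vanish once $\kappa^j\delta>1$. The contributions of the form $\zeta\cdot\text{depth}$ add up to at most $T/2$, and $\ln(16/\zeta)\le j+6$. Hence
\begin{align*}
\Big(\ln2-\frac12\Big)T
&\le C_1\sum_{j\ge0}2^j(j+6)\Big[\sfat_{c\kappa^j\delta}(\cP,\cX)+\frac{\ln(2T/(c\delta))}{(c\kappa^j\delta)^2}\Big]\\
&\le C_1M\sum_{j\ge0}(j+6)\Big(\frac2{\kappa^a}\Big)^j+C_1\frac{\ln(2T/(c\delta))}{c^2\delta^2}\sum_{j\ge0}(j+6)\Big(\frac2{\kappa^2}\Big)^j .
\end{align*}
Both series converge, so $T\le C_2\big(M+\delta^{-2}\ln(2T/\delta)\big)$ with $C_2$ depending only on $a$. Either $T\le2C_2M$, or $T\le2C_2\delta^{-2}\ln(2T/\delta)$. The latter forces $T=O_a(\delta^{-2}\ln(2/\delta))$.
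\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
In part 1, the supremum is at most $A(c\delta)^{-a}$.

For part 2, let $c,C$ be the constants for $a=(1+b)/2$, take $C'=2C$, and write $T=\sfat_\delta(\cC,\cX)$. The theorem shows that the supremum is at least $T/(2C)$. For $K\ge1/c$,
\[
K^a\sfat_{cK\delta}(\cP,\cX)\le K^a\sfat_{cK\delta}(\cC,\cX)\le Bc^{-b}K^{a-b}T .
\]
This is at most $T/(4C)$ for all $K\ge K_0$, where $K_0\ge1/c$ depends only on $b$ and $B$. By monotonicity, $K_0^a\sfat_{c\delta}(\cP,\cX)\ge T/(2C)$. Take $c'=\min\{c,1/(2CK_0^a)\}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sauer}}\label{pf:sauer}

Write $h_\cA(y)=\max_{x\in\cA}\langle y,x\rangle$. By separation, it suffices to find $S$ of the stated size with $h_\cA(y)\ge(\mu-\theta)\|y\|_1$ for all $y$ supported on $S$.

\textbf{Shifting.} Fix a coordinate $i$. On each edge of the cube in direction $i$ that contains exactly one point of $\cA$, move that point to the end with $x_i=-1$. The new set $\cA'$ has the same size. Let $y'$ be $y$ with $y_i$ replaced by $|y_i|$. We claim that $h_{\cA'}(y')\le h_\cA(y)$.

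Let $x\in\cA'$. If $x_i=1$, both ends of its edge lie in $\cA$, and one of them, $\tilde x$, has $y_i\tilde x_i=|y_i|$. If $x_i=-1$, some end $\tilde x$ lies in $\cA$, and $y_i\tilde x_i\ge-|y_i|$. In both cases $\langle y,\tilde x\rangle\ge\langle y',x\rangle$, which proves the claim. Shifting once in every coordinate gives a set $\cD$ with $|\cD|=|\cA|$ and
\begin{equation}\label{eq:shift}
h_\cD\big((|y_i|)_i\big)\le h_\cA(y)\qquad\text{for all }y .
\end{equation}

\textbf{A point with many large coordinates.} Draw $x$ uniformly from $\cD$. Form a random set $R$ that contains every $i$ with $x_i=1$, and each other $i$ independently with probability $q=(1-\mu)/(1+\mu)$. Compare this with the reference experiment in which $x$ is uniform on the whole cube. The relative entropy of the actual law of $(x,R)$ from the reference law is $\Delta=\ln(2^T/|\cD|)\le\theta^3T$.

In the reference experiment, the events $i\in R$ are independent and have probability $(1+q)/2=1/(1+\mu)$. Given $R$, the coordinates of $x$ are independent, and those in $R$ have mean $(1-q)/(1+q)=\mu$.

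By the chain rule, $\Delta$ bounds both the relative entropy of the law of $R$ and the average relative entropy of the law of $x$ given $R$. Relative entropy from a product measure is at least the sum of the relative entropies of the marginals. Put $z=\E[x\mid R]\in\conv\cD$ in the actual experiment. Pinsker's inequality then gives
\[
\sum_i2\Big(\Pr[i\in R]-\frac1{1+\mu}\Big)^2\le\Delta,
\qquad
\E\sum_{i\in R}\frac{(z_i-\mu)^2}2\le\Delta .
\]
So $S=\{i\in R:z_i\ge\mu-\theta\}$ satisfies
\[
\E|S|\ge\frac T{1+\mu}-\sqrt{\frac{T\Delta}2}-\frac{2\Delta}{\theta^2}\ge\Big(\frac1{1+\mu}-3\theta\Big)T .
\]
Fix an outcome $R$ for which $S$ is at least this large. For $y$ supported on $S$, \eqref{eq:shift} yields $h_\cA(y)\ge\sum_i|y_i|z_i\ge(\mu-\theta)\|y\|_1$. \qed

\section{Proof of Theorem~\ref{thm:offline}}\label{pf:offline}

Let $T=\fat_\delta(\cC,\cX)$, witnessed by $E_1,\dots,E_T$ and $v_1,\dots,v_T$. We may assume $T\ge C\delta^{-2}\ln^2(2/\delta)$, since otherwise there is nothing to prove. Put
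\[
\theta=\frac{\min\{\xi,1-\lambda\}}6,\quad
\beta=\frac{\theta\delta}6,\quad
\tau=\frac{\beta^2}{4T},\quad
d=\Big\lceil\frac{\ln(1/\tau)}\theta\Big\rceil,\quad
D=(T+1)^d .
\]

\textbf{Smoothing.} The set $\{(\Tr(E_t\rho)-v_t)_t:\rho\in\cC\}$ is compact and convex, and its support function at $y$ is at least $\frac\delta2\|y\|_1$. It therefore contains $[-\delta/2,\delta/2]^T$. For each $x\in\{\pm1\}^T$ choose a state $\rho(x)$ with $\Tr(E_t\rho(x))=v_t+\delta x_t/2$ for all $t$.

Let $\sigma(x)=\E\rho(x')$, where $x'$ is obtained by flipping each coordinate of $x$ independently with probability $\theta/2$. Then $\sigma(x)$ is a state, and
\[
\Tr(E_t\sigma(x))=v_t+(1-\theta)\delta x_t/2 .
\]
For $U\subset[T]$ let $\hat\rho(U)=\E_x[\rho(x)\prod_{t\in U}x_t]$, with $x$ uniform. These matrices are Hermitian and have trace norm at most $1$. Parseval's identity gives $\sum_U\|\hat\rho(U)\|_F^2\le1$. The Fourier coefficients of $\sigma$ are $(1-\theta)^{|U|}\hat\rho(U)$.

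\textbf{One subspace for half of the patterns.} At most $D$ sets $U$ have $|U|\le d$. For each of them, take the eigenvectors of $\hat\rho(U)$ whose eigenvalues exceed $\tau/D$ in absolute value. Let $I-Q$ project onto the span of all these vectors. Its rank is at most $k=D^2/\tau$. For $|U|\le d$, the squares of the remaining eigenvalues sum to at most $\tau/D$, so $\|Q\hat\rho(U)Q\|_F^2\le\tau/D$. Setting $M(x)=Q\sigma(x)Q$, we get
\[
\E_x\|M(x)\|_F^2=\sum_U(1-\theta)^{2|U|}\|Q\hat\rho(U)Q\|_F^2\le\tau+(1-\theta)^{2d}\le2\tau .
\]
By Markov's inequality, at least half of all $x$ have $\|M(x)\|_F^2\le4\tau=\beta^2/T$.

\textbf{Fixing the discarded part.} Apply Lemma~\ref{lem:rank} with $\zeta=\theta^3/2$. The tree is oblivious, so the predictors are vectors $f\in\mathbb R^T$. To each $x$ as above assign a predictor that approximates $\sigma(x)-M(x)$, and a multiple $w\in(0,1]$ of $\beta$ with $|\Tr M(x)-w|\le\beta$. Some pair $(f,w)$ is assigned to a set $\cA$ with
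\[
\ln\frac{2^T}{|\cA|}\le\ln\frac2\beta+\frac{\theta^3T}2+4C_0\beta^{-2}\ln(2kT+2)\ln\frac{32}{\theta^3}
=\frac{\theta^3T}2+O_\theta\Big(\delta^{-2}\ln^2\frac{2T}\delta\Big).
\]
This is at most $\theta^3T$ if $C$ is large enough in terms of $\theta$.

For every $x\in\cA$ there is thus a substate $M$ such that
\begin{equation}\label{eq:convex}
\sqrt T\|M\|_F\le\beta,\qquad|\Tr M-w|\le\beta,\qquad
\Big|\Tr(E_tM)-(v_t-f_t)-\frac{(1-\theta)\delta x_t}2\Big|\le\beta\quad(t\le T).
\end{equation}
These conditions are jointly convex in $(x,M)$. Hence such an $M$ exists for every $x\in\conv\cA$.

\textbf{Passing to pure states.} Apply Lemma~\ref{lem:sauer} with $\mu=\lambda+3\theta<1$. It gives a set $S$ with
\[
|S|\ge\Big(\frac1{1+\lambda}-6\theta\Big)T\ge\Big(\frac1{1+\lambda}-\xi\Big)T .
\]
For $\epsilon\in\{\pm1\}^S$, choose $x\in\conv\cA$ with $x_t=(\lambda+2\theta)\epsilon_t$ on $S$. Take $M$ as in \eqref{eq:convex}, and let $\varphi$ be the unit vector that Lemma~\ref{lem:flat} gives for $M$. For $t\in S$,
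\[
\epsilon_t\big(w\bra\varphi E_t\ket\varphi-(v_t-f_t)\big)\ge\frac{(1-\theta)(\lambda+2\theta)\delta}2-3\beta\ge\frac{\lambda\delta}2 .
\]
Since $0<w\le1$, dividing by $w$ can only increase the margin. So $\cP$ shatters $(E_t)_{t\in S}$ at scale $\lambda\delta$, with thresholds $(v_t-f_t)/w$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

The example is the direct sum of a classical register and a $k$-dimensional system. The small system must supply $k^2-1$ correction terms, and a vector in it has only $2k$ real parameters.

\textbf{Construction.} Let $k\ge2$, let $m$ be a multiple of $k$, and put $J=k^2-1$ and $T=Jm$. Index the coordinates by $(j,i)\in[J]\times[m]$, and call $\{j\}\times[m]$ block $j$. For $z\in\mathbb R^T$, let $\bar z_j$ be its average over block $j$. Split $[m]$ into $k$ levels of size $m/k$, numbered $1,\dots,k$, and put $u_i=k^\ell$ when $i$ has level $\ell$.

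Choose a basis $B_1,\dots,B_J$ of the traceless Hermitian $k\times k$ matrices. The map $\sigma\mapsto(\Tr(B_j\sigma))_j$ sends the states on $\mathbb C^k$ onto a neighbourhood of $0$ in $\mathbb R^J$. Scale the basis so that this neighbourhood contains $[-k,k]^J$. On $\mathbb C^{2^T}\oplus\mathbb C^k$ define
\[
A_{j,i}=\Big(\sum_{x\in\{\pm1\}^T}(x_{j,i}-u_i\bar x_j)\ket x\bra x\Big)\oplus u_iB_j .
\]
The norms of these matrices are bounded by some $\Lambda\ge1$ that does not depend on $m$. Let $\cX$ consist of the measurements $(I+A_{j,i}/\Lambda)/2$, and put $\delta=(1-1/k)/\Lambda$.

\textbf{Mixed states.} Given $x$, choose $\sigma$ with $\Tr(B_j\sigma)=(k-1)\bar x_j$ for all $j$. The state $\rho=(1-1/k)\ket x\bra x\oplus\sigma/k$ satisfies $\Tr(A_{j,i}\rho)=(1-1/k)x_{j,i}$. An oblivious shattered tree cannot repeat a measurement, so $\fat_\delta(\cC,\cX)=T$.

\textbf{Pure states.} For a unit vector $\psi=\alpha\oplus\phi$, put
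\[
z=\sum_x|\alpha_x|^2x\in[-1,1]^T,\qquad y_j=\bra\phi B_j\ket\phi,\qquad c_j=y_j-\bar z_j .
\]
Then $\bra\psi A_{j,i}\ket\psi=z_{j,i}+u_ic_j$. Suppose that pure states shatter a set $S$ of coordinates at scale $\lambda\delta$. In terms of the $A_{j,i}$, this means margin $g=\lambda(1-1/k)$ around some thresholds $v_{j,i}$. Let $S_j=\{i:(j,i)\in S\}$, and call block $j$ \emph{crowded} if
\[
\frac{|S_j|}m>\frac{1+4/k}{1+g}+\frac1k+\frac km .
\]

Fix a crowded block $j$. As $|S_j|>k$, some level contains two elements of $S_j$. Let $\ell$ be the highest such level, with elements $i_1,i_2$, and let $S'_j$ be the part of $S_j$ in lower levels. Then $|S'_j|\ge|S_j|-m/k-k$, so $s=|S'_j|/m$ satisfies $s(1+g)>1+4/k$.

Any $\psi$ realizing the signs $(+,-)$ at $(i_1,i_2)$ has $v_{j,i_1}-1\le k^\ell c_j\le v_{j,i_2}+1$. The signs $(-,+)$ are also realized, so $v_{j,i_2}-v_{j,i_1}\le2$. The signs $(+,-)$ therefore confine $c_j$ to an interval of length at most $4k^{-\ell}$.

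Let $\psi^+$ and $\psi^-$ both realize $(+,-)$ at $(i_1,i_2)$. Suppose that $\psi^+$ realizes $+$ on all of $S'_j$, and that $\psi^-$ realizes $-$ on all of $S'_j$. For $i\in S'_j$ we have $u_i\le k^{\ell-1}$, and so $z^+_{j,i}-z^-_{j,i}\ge2g-4/k$. For the other $i$ this difference is at least $-2$. Hence
\begin{equation}\label{eq:order}
y_j^+-y_j^-\ge-\frac4k+s\Big(2g-\frac4k\Big)-2(1-s)\ge2s(1+g)-2-\frac8k>0 .
\end{equation}

Let $h$ be the number of crowded blocks. In each of them we may prescribe either of the two patterns above, and we fix a witness for each of the $2^h$ choices. By \eqref{eq:order}, for each crowded $j$ some number $t_j$ strictly separates the values of $y_j$ on the witnesses of the two types. So the $h$ quadratic polynomials $y_j(\phi)-t_j$, in $2k$ real variables, take all $2^h$ strict sign patterns.

Warren's theorem \citep{Warren} states that $h\ge r$ polynomials of degree at most $d$ in $r$ real variables take at most $(4edh/r)^r$ strict sign patterns. Thus $h<2k$ or $2^h\le(4eh/k)^{2k}$, and in either case $h\le16k$. It follows that
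\[
\frac{|S|}T\le\frac{1+4/k}{1+\lambda(1-1/k)}+\frac1k+\frac km+\frac{16k}{k^2-1}.
\]
For $k$ large enough and every $m\ge k^2$, this is at most $1/(1+\lambda)+\xi$. Since $\delta$ does not depend on $m$, the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:fine}}\label{pf:fine}

\textbf{Lower bound for pure states.} Let $z_1,\dots,z_{N-2}\in\mathbb C$ have real and imaginary parts in $[-\frac1{2\sqrt N},\frac1{2\sqrt N}]$. Then $\sum_j|z_j|^2\le1/2$, so a suitable $z_{N-1}$ makes $\psi=\ket0/\sqrt2+\sum_{j=1}^{N-1}z_j\ket j$ a unit vector. The measurements
\[
\tfrac12\big(I+\ket j\bra0+\ket0\bra j\big),\qquad\tfrac12\big(I+\mathrm i\ket j\bra0-\mathrm i\ket0\bra j\big)
\]
accept $\psi$ with probabilities $\frac12+\operatorname{Re}z_j/\sqrt2$ and $\frac12+\operatorname{Im}z_j/\sqrt2$. These $2(N-2)$ numbers range independently over intervals of length $1/\sqrt{2N}$. Run a binary search for each in turn, on a grid of step $\delta$. This gives a shattered tree of depth
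\[
2(N-2)\Big\lfloor\log_2\frac1{\delta\sqrt{2N}}\Big\rfloor=\Big(\frac2\eta-1-o(1)\Big)nN .
\]

\textbf{Upper bound for pure states.} Suppose that $\cP$ $\delta$-shatters a tree of depth $T$, and put $r=\delta\sqrt{N/n}<1$. The unit sphere of $\mathbb C^N$ has an $r$-net of size at most $(3/r)^{2N}$. If $\|\psi-\varphi\|\le r$, then $\ket\psi\bra\psi-\ket\varphi\bra\varphi$ has trace $0$ and trace norm at most $2r$. It therefore equals $r(\rho_1-\rho_2)$ for two states $\rho_1,\rho_2$.

Apply Lemma~\ref{lem:cover} to $\cC$ with $\beta=\delta/(8r)=\frac18\sqrt{n/N}$ and $\zeta=1/n$. By \eqref{eq:achkn}, the cover has size at most $\exp(T/n+O(N\ln n))$. A net point $\varphi$ and predictors for $\rho_1$ and $\rho_2$ combine into a predictor for $\psi$ with error at most $2r\beta=\delta/4$. One such predictor cannot serve two different leaves: at the node where their paths part, it would lie strictly on both sides of the threshold. Hence
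\[
2^T\le(3/r)^{2N}\exp\big(2T/n+O(N\ln n)\big).
\]
Since $\log_2(1/r)=(1/\eta-1/2)n+O(\log n)$, this gives $T\le(2/\eta-1+o(1))nN$.

\textbf{Lower bound for mixed states.} Let $T=\min\{N^2/4,\lfloor\delta^{-2}\rfloor\}$, and take distinct Pauli operators $P_1,\dots,P_T$ on $n-1$ qubits. For $\epsilon\in\{\pm1\}^T$ put $Y=T^{-1/2}\sum_t\epsilon_tP_t$ and
\[
\rho=\frac1N\begin{pmatrix}I&Y\\Y&Y^2\end{pmatrix},\qquad
E_t=\frac12\begin{pmatrix}I&P_t\\P_t&I\end{pmatrix}.
\]
Then $\rho\succeq0$, and $\Tr\rho=1$ because $\Tr Y^2=N/2$. Finally $\Tr(E_t\rho)=\frac12+\frac{\epsilon_t}{2\sqrt T}$, so the measurements $E_t$ are shattered at scale $T^{-1/2}\ge\delta$. \qed

\end{document}
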